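\documentclass[11pt]{article}
\usepackage{fullpage,times}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\setlist[enumerate]{label=\textnormal{(\roman*)},itemsep=0.25em,topsep=0.35em}

\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\sgns}{\{\pm1\}}
\newcommand{\LWE}{\mathrm{LWE}}
\newcommand{\SVP}{\mathrm{GapSVP}}
\newcommand{\cP}{\mathcal P}
\newcommand{\cD}{\mathcal D}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\cs}{cs}
\DeclareMathOperator{\sign}{sign}
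\DeclareMathOperator{\real}{Re}

\title{Tight Hardness of Learning Noisy Juntas\\
from Constant-Factor Lattice Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that exhaustive search is essentially optimal for learning $k$-juntas on $N$ variables with noise, already for constant $k$ and for improper learners. Our only assumption is a worst-case one: approximating the length of a shortest lattice vector within a \emph{constant} factor takes exponential quantum time, with an exponent that does not depend on the factor. Under this assumption, $k$-juntas, and even $k$-conjunctions, cannot be learned agnostically in time $N^{o(k)}\poly(1/\varepsilon)$. Moreover, learning $k$-sparse parities from uniform examples with noise rate $(1-N^{-1/k})/2$ takes time $N^{\Omega(k/\log k)}$. The latter bound also holds in the noiseless PAC model for degree-$k$ polynomial thresholds with at most $N$ monomials and for majority votes of depth-$k$ decision trees.

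Hence none of these problems is solvable in polynomial time for any $k=\omega(1)$. The previous lattice-based bounds required $k=\omega(\log\log N\,\log\log\log N)$, lost a factor $\log k\,\log\log N$ in the exponent, and rested on polynomial approximation factors. Our main tool is a worst-case reduction to learning with errors with a constant modulus. It also gives public-key encryption with an arbitrarily large polynomial security gap from the same assumption.
\end{abstract}

\section{Introduction}\label{sec:intro}

A function of $k$ unknown coordinates out of $N$ can be learned by trying all $\binom Nk$ candidate sets, and this method tolerates noisy labels. No known algorithm avoids an exponent linear in $k$. The central special case is \emph{sparse parity with noise}. Learning juntas, decision trees and DNFs under the uniform distribution reduces to it~\cite{FGKP09}, and its hardness is often taken as an assumption in its own right. For constant $k$, the main evidence for this assumption has been lower bounds against restricted learners, which either use statistical queries~\cite{BFJ+94} or must return a hypothesis of a prescribed form~\cite{BGGS16}.

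Vardi~\cite{Var26} recently derived junta lower bounds against all learners from learning with errors (LWE), and thus from worst-case lattice problems with polynomial approximation factors. Assuming exponential hardness, he excluded time $N^{o(k/(\log k\,\log\log N))}$ for $k=\omega(\log\log N\,\log\log\log N)$ up to $O(\log N)$. His bounds hold without noise, so they apply to noisy learning too, and they extend to polynomial thresholds of degree $k$. He asked whether hardness begins at every $k=\omega(1)$, whether the exponent can be brought closer to $k$, and whether the examples can be uniform. We answer all three questions for juntas with noisy labels. We also answer the first two in the noiseless model for polynomial thresholds with polynomially many monomials.

Our assumption is that for some $c_0>0$, and for every constant $\gamma$, the gap shortest vector problem $\SVP_\gamma$ in dimension $n$ has no $2^{c_0n}$-time quantum algorithm.

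\paragraph{A tight bound for agnostic learning.}
Every agnostic learner for $k$-juntas that is polynomial in $1/\varepsilon$ needs time $N^{\Omega(k)}$ (Theorem~\ref{thm:agnostic}). This matches exhaustive search up to the constant in the exponent. It holds from constant $k$ up to $k=\sqrt N$, and already for monotone conjunctions.

\paragraph{Worst-case hardness for sparse parity with noise.}
For every large constant $k$, uniform examples labeled by a random $k$-sparse parity, with noise rate $(1-N^{-1/k})/2$, are pseudorandom against time $N^{\Omega(k/\log k)}$ (Theorem~\ref{thm:parity}). To our knowledge, this is the first reduction from a worst-case lattice problem to noisy parity of constant sparsity.

\paragraph{Implications for noiseless learning.}
The bound $N^{\Omega(k/\log k)}$ carries over to realizable PAC learning, with constant accuracy, of degree-$k$ polynomial thresholds with at most $N$ monomials and of majority votes of at most $N$ depth-$k$ trees (Corollary~\ref{cor:ptf}). It also applies to learning Bayesian networks of in-degree $k$ (Corollary~\ref{cor:bayes}).

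\paragraph{Constant approximation factors.}
All of these results follow from the exponential hardness of LWE with a constant modulus and very high noise (Theorem~\ref{thm:lwe}). The same theorem gives, for every $C$, a public-key encryption scheme that runs in time $\lambda$ and withstands time $\lambda^C$ (Corollary~\ref{cor:pke}). In comparison, Aggarwal et al.~\cite{ABB+23} base public-key encryption on the exponential hardness of $\widetilde O(n)$-approximation. Their security gap is far larger than ours.

\paragraph{What remains open.}
We do not prove hardness for \emph{noiseless} juntas of constant size, or for a constant noise rate. Our results therefore do not imply those of~\cite{Var26}. Section~\ref{sec:discussion} describes the obstacle.

\paragraph{Earlier work and techniques.}
The lattice reduction follows the iteration of Regev~\cite{Reg09} and uses his quantum step unchanged. It ends with the test of Goldreich and Goldwasser~\cite{GG00}, as in~\cite{Pei09}. That this test handles constant factors in time $2^{\varepsilon n}$ was shown in~\cite{ABB+23}. Our contribution here is to run the iteration with noise much wider than the modulus, a regime outside Regev's theorem, and to show that it suffices for learning lower bounds.

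The tables indexed by blocks of the secret come from~\cite{Var26}, which builds on~\cite{KS09}. The passage to uniform examples combines two known ideas: planting a dependency among pseudorandom bits~\cite{ABW10}, and replacing a uniform matrix by a noisy low-rank one~\cite{GKPV10}. Related reductions give LWE with sparse secrets~\cite{GVV22} and with sparse equations~\cite{BBTV25}. The closest result for constant $k$ is an $N^{\Omega(k/\log k)}$ bound for average-case $k$-SUM, based on polynomial-factor lattice problems~\cite{BSV21}. Worst-case reductions for noisy parity with a dense secret appear in~\cite{BLVW19,YZ21,AGN+26}, and start from problems on codes.

\paragraph{Organization.}
The assumption and the learning models are in Section~\ref{sec:prelim}, and the formal statements are in Section~\ref{sec:results}. Section~\ref{sec:overview} outlines the argument and Section~\ref{sec:discussion} lists open problems. All proofs are given in Appendices~\ref{app:proofs} and~\ref{app:more}.

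\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation.}
We use $n$ for the lattice dimension and $N$ for the number of Boolean variables. Logarithms have base two. Boolean values are $\pm1$, and $\chi_S(x)=\prod_{i\in S}x_i$. A \emph{sign of mean $\mu$} is a $\sgns$-valued random variable with expectation $\mu$. The modulus $q$ is always an odd prime, and
\[
 \zeta=e^{2\pi i/q},\qquad \cs(z)=\cos(2\pi z/q).
\]
Distances between distributions are in total variation. As is customary in lattice reductions, real quantities are computed to polynomially many bits, and we suppress the resulting errors, which can be made $2^{-p}$ for any polynomial $p$.

\subsection{Lattices and our assumption}

A lattice $\Lambda=B\Z^n$ is given by a nonsingular rational matrix $B$ of bit length $\ell$. Its dual is $\Lambda^*=B^{-\top}\Z^n$, and its successive minima are $\lambda_1(\Lambda)\le\dots\le\lambda_n(\Lambda)$. The problem $\SVP_\gamma$ is to distinguish $\lambda_1(\Lambda)\le1$ from $\lambda_1(\Lambda)>\gamma$. Put $\rho_r(w)=\exp(-\pi\|w\|^2/r^2)$. The discrete Gaussian $D_{\Lambda,r}$ gives each $w\in\Lambda$ probability proportional to $\rho_r(w)$.

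\begin{assumption}[Constant-factor GapSVP]\label{ass:main}
There is $c_0>0$ such that, for every constant $\gamma\ge1$, no bounded-error quantum algorithm solves $\SVP_\gamma$ in time $2^{c_0n}\poly(\ell)$.
\end{assumption}

\paragraph{Relation to earlier assumptions.}
The problem only gets easier as $\gamma$ grows. So Assumption~\ref{ass:main} follows from the conjecture that polynomial approximation factors require quantum time $2^{\Omega(n)}$, the type of conjecture behind~\cite{Tie24,Var26}. For every constant $\gamma$, the problem is NP-hard under randomized reductions~\cite{Kho05}. This does not yield an exponent independent of $\gamma$, and we do not know how to derive the assumption from an exponential-time hypothesis for SAT.

\paragraph{LWE with a constant modulus.}
For $0\le\alpha\le1$, define a distribution on $\Z_q$ by
\[
 \psi_\alpha(\nu)=\frac{1+\alpha\cs(\nu)}q .
\]
An \emph{LWE sample with secret $s\in\Z_q^n$ and bias $\alpha$} is a pair $(a,\ip as+\nu)$, where $a\in\Z_q^n$ is uniform and $\nu\sim\psi_\alpha$ is independent of $a$. Since $q\ge3$,
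\begin{equation}\label{eq:mean}
 \E\,\zeta^\nu=\alpha/2,\qquad\text{and so}\qquad
 \E\cs(z+\nu)=(\alpha/2)\cs(z)\quad\text{for every }z.
\end{equation}
Throughout the paper,
\[
 \beta=2^{-\lceil20n/q^2\rceil}.
\]
In the problem $\LWE_q$, an algorithm draws independent samples. They are either LWE samples with bias $\beta$ and a common uniform secret, or uniform elements of $\Z_q^{n+1}$. Its \emph{advantage} is the absolute difference between its two acceptance probabilities. We call $\LWE_q$ \emph{$\delta$-hard} if no randomized algorithm has running time at most $2^{\delta n}$ and advantage at least $2^{-\delta n}$ for all large $n$.

\subsection{Learning models}

All learners are classical, randomized and improper, and must succeed with probability $9/10$. A time bound applies both to training and to each evaluation of the hypothesis, whatever examples are supplied. Drawing an example counts as a step.

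For a distribution $P$ on $\sgns^N\times\sgns$, let $\err_P(h)=\Pr_{(x,y)\sim P}[h(x)\ne y]$. An \emph{agnostic learner} for a class $\mathcal H$ receives $\varepsilon$ and examples from an arbitrary $P$. It must return $h$ with $\err_P(h)\le\min_{f\in\mathcal H}\err_P(f)+\varepsilon$. In \emph{realizable PAC learning}, the minimum is promised to be zero and we fix $\varepsilon=1/10$.

For $S\subseteq[N]$, let $\cP_{S,\theta}$ be the distribution of $(x,\chi_S(x)\xi)$, where $x$ is uniform and $\xi$ is an independent sign of mean $\theta$. The noise rate is thus $(1-\theta)/2$. A \emph{learner for $k$-sparse parities with bias $\theta$} receives examples from $\cP_{S,\theta}$ with $|S|=k$, and must return $h$ with $\Pr_x[h(x)\ne\chi_S(x)]\le1/10$. In the standard model of random classification noise~\cite{AL88}, an efficient learner runs in time polynomial in $N$ and $1/\theta$.

\section{Results}\label{sec:results}

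\subsection{Agnostic learning of juntas and conjunctions}

A \emph{monotone $k$-conjunction} equals $1$ exactly when $k$ specified coordinates all equal $1$. The next theorem applies to every class containing these functions. Examples are $k$-juntas, $k$-sparse halfspaces, and decision trees with $k+1$ leaves.

\begin{theorem}\label{thm:agnostic}
Suppose Assumption~\ref{ass:main} holds, and fix $C\ge1$.
\begin{enumerate}
\item There is $c>0$ such that, for every constant $k\ge1/c$, monotone $k$-conjunctions are not agnostically learnable in time $O(N^{ck}\varepsilon^{-C})$.
\item Let $k(N)\to\infty$ be computable in time $\poly(N)$, with $k(N)\le\sqrt N$ and $k(N+1)\le2k(N)$ for large $N$. Then monotone $k(N)$-conjunctions are not agnostically learnable in time $N^{o(k(N))}\varepsilon^{-C}$.
\end{enumerate}
\end{theorem}

\paragraph{Comparison with the upper bound.}
Empirical risk minimization over $k$-juntas takes time $N^{O(k)}\poly(1/\varepsilon)$. Both parts are therefore optimal up to the constant in the exponent.

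\subsection{Sparse parities under the uniform distribution}

\begin{theorem}\label{thm:parity}
Under Assumption~\ref{ass:main}, there is $c>0$ such that the following hold for every sufficiently large constant $k$. Put $\theta=N^{-1/k}$ and $T=N^{ck/\log k}$.
\begin{enumerate}
\item Let $S$ be a uniformly random $k$-subset of $[N]$. No time-$T$ algorithm distinguishes examples from $\cP_{S,\theta}$ from uniform examples with advantage at least $1/T$ for all large $N$.
\item The $k$-sparse parities with bias $\theta$ are not learnable in time $\sqrt T$.
\end{enumerate}
In particular, for every $k(N)=\omega(1)$, there is no efficient learner for $k(N)$-juntas under the uniform distribution with random classification noise.
\end{theorem}

\paragraph{Comparison with the upper bound.}
Valiant's algorithm~\cite{Val15} takes time about $N^{0.8k}\poly(1/\theta)$. The exponent in Theorem~\ref{thm:parity} is within a factor $O(\log k)$ of this, and the factor does not depend on $N$.

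\subsection{Polynomial thresholds and tree ensembles without noise}

Let $\mathcal M_k$ consist of the functions $\sign(\chi_{S_1}+\dots+\chi_{S_R})$, where $R$ is odd and $S_1,\dots,S_R\subseteq[N]$ are disjoint sets of size $k$. Such a function is a degree-$k$ polynomial threshold with at most $N$ monomials. It is also a majority vote of at most $N$ decision trees of depth $k$.

\begin{corollary}\label{cor:ptf}
Under Assumption~\ref{ass:main}, there is $c'>0$ such that, for every sufficiently large constant $k$, the class $\mathcal M_k$ is not learnable in the realizable PAC model in time $N^{c'k/\log k}$. Hence, for every $k(N)=\omega(1)$, neither of the following classes is learnable in polynomial time: polynomial thresholds of degree at most $k(N)$ with at most $N$ monomials, and majority votes of at most $N$ trees of depth at most $k(N)$.
\end{corollary}

\paragraph{Comparison with the upper bound.}
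Linear programming learns both classes in time $N^{O(k)}$. So, under the assumption and for nondecreasing $k(N)$, they are learnable in polynomial time exactly when $k(N)$ is bounded.

\subsection{LWE with a constant modulus and public-key encryption}

The preceding results rest on the following theorem. The important point is that $\delta$ does not depend on $q$.

\begin{theorem}\label{thm:lwe}
Under Assumption~\ref{ass:main}, there is $\delta\in(0,1/4]$ such that $\LWE_q$ is $\delta$-hard for every prime $q$ with $q^2>20/\delta$.
\end{theorem}

\begin{corollary}\label{cor:pke}
Under Assumption~\ref{ass:main}, for every $C\ge1$ there are $\lambda=2^{\Theta(n)}$ and a classical public-key bit encryption scheme, indexed by $n$, with the following properties. For large $n$, its algorithms run in time $\lambda$ and decryption fails with probability at most $2^{-n}$. No time-$\lambda^C$ randomized algorithm, given the public key, distinguishes encryptions of the two bits with advantage at least $\lambda^{-C}$ for all large $n$.
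\end{corollary}

\section{Proof overview}\label{sec:overview}

\paragraph{1. The source of the $\log\log N$ loss.}
In~\cite{Var26}, the positions of the relevant coordinates encode an LWE secret. A secret has $n\log q$ bits, while $k$ positions hold only $k\log N$ bits. The reduction runs in time $2^{o(n)}$, so $\log N=o(n)$, and this forces $k=\omega(\log q)$. With the usual polynomial modulus, $k$ must exceed $\log n\ge\log\log N$. To reach constant $k$ in this way, we need a constant modulus.

\paragraph{2. Noise wider than the modulus.}
Regev's reduction needs noise of width about $\sqrt n$. For constant $q$, this noise wraps around $\Z_q$ many times. Its first Fourier coefficient is still $2^{-O(n/q^2)}$, however. A learner that is polynomial in the inverse bias therefore pays only $2^{O(n/q^2)}$ for the noise. We show that the problem nevertheless needs time $2^{\delta n}$, with $\delta$ independent of $q$. A large constant $q$ makes the ratio of these two exponents as large as we like.

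\paragraph{3. From lattices to $\LWE_q$.}
Samples from $D_{\Lambda^*,r}$ turn a point within $2\sqrt n/r$ of $\Lambda$ into LWE samples. We round each one randomly so that only the first Fourier coefficient of the noise survives. The noise is then $\psi_\alpha$ for a single unknown $\alpha\ge\beta$, which we can enumerate. A distinguisher thus yields a decoder, and Regev's quantum step uses the decoder to halve $r$. If $\lambda_1(\Lambda)>q^2$, we can continue until we decode at distance $q$. If $\lambda_1(\Lambda)\le1$, every decoder fails on a $2^{-O(n/q^2)}$ fraction of random errors of this size, and we have time to notice.

\paragraph{4. A correlated conjunction.}
Split the coordinates of a sample $(a,b)$ into $k$ blocks. For every block $j$ and every candidate secret block $v$, record whether $\ip{a^{(j)}}v=0$. If the $k$ features selected by the true secret all hold, then $\ip as=0$, and $b$ leans towards $0$. So a $k$-conjunction correlates with a label computed from $b$. Here $N^k=O(q^n)$ and $q$ is independent of $k$, which gives the tight bound.

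\paragraph{5. Uniform examples and independent noise.}
Fix random vectors $A_1,\dots,A_N,u$. To generate an example, draw a fresh secret $v$, and output signs that are correlated with $\cs(\ip{A_i}v)$ and with $\cs(\ip uv)$. These examples are pseudorandom by LWE. When $\binom Nk$ far exceeds the number of possible vectors $u$, we may set $u=\sum_{i\in S}A_i$ with almost no statistical change. The coordinates outside $S$ remain pseudorandom, while the coordinates in $S$ and the label now form exactly a noisy parity, of bias $(\beta/4)^k$. To keep this bias large we take $q\approx k^2$, which costs the factor $\log k$.

\section{Discussion}\label{sec:discussion}

The main open problem is still that of~\cite{Var26}: are noiseless $\omega(1)$-juntas hard under a standard lattice assumption? The same question is open for sparse parities at a constant noise rate. Our intermediate problem cannot be used directly for either one. For constant $q$ and constant bias, the algorithm of Blum, Kalai and Wasserman~\cite{BKW03} solves it in time $2^{O(n/\log n)}$, so Theorem~\ref{thm:lwe} needs a small bias.

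Two further questions are whether the factor $\log k$ in Theorem~\ref{thm:parity} can be removed, and whether Theorem~\ref{thm:lwe} has a classical reduction.

\appendix

\section{Proofs}\label{app:proofs}

Sections~\ref{sec:facts}--\ref{sec:prooflwe} prove Theorem~\ref{thm:lwe}. The remaining sections derive Theorems~\ref{thm:agnostic} and~\ref{thm:parity} from it. We always take $n$ to be sufficiently large.

\subsection{Known results}\label{sec:facts}

\begin{fact}[Banaszczyk~\cite{Ban93}]\label{fact:ban}
Every lattice $L\subset\R^n$ satisfies $\lambda_1(L)\lambda_n(L^*)\le n$. Also, for every $\xi\in\R^n$,
\[
 \sum_{y\in L+\xi,\ \|y\|>\sqrt n}\rho_1(y)\le2\cdot4^{-n}\sum_{y\in L}\rho_1(y).
\]
\end{fact}

\begin{fact}[Regev {\cite[Lemmas 3.2 and 3.14]{Reg09}}]\label{fact:regev}
There is an absolute constant $c_1>0$ for which the following hold.
\begin{enumerate}
\item Given $\Lambda$ and $r>2^{2n}\lambda_n(\Lambda^*)$, one can sample in polynomial time from a distribution within $2^{-c_1n}$ of $D_{\Lambda^*,r}$.
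\item Suppose we are given $\Lambda$, a number $d<\lambda_1(\Lambda)/2$, and an oracle that returns the closest lattice vector to every query within distance $d$ of $\Lambda$. Then one can sample in quantum polynomial time from a distribution within $2^{-c_1n}$ of $D_{\Lambda^*,\sqrt n/(\sqrt2d)}$.
\end{enumerate}
\end{fact}

The exponentially small error in part~(ii) is the one obtained in the proof of Lemma~3.14 of~\cite{Reg09}.

\begin{fact}[Leftover hash lemma~\cite{HILL99}]\label{fact:lhl}
Let $A=(A_1,\dots,A_N)$ consist of independent uniform elements of $\Z_q^d$. Let $S$ be uniform in a family $\mathcal S$ of subsets of $[N]$, independently of $A$. Then $(A,\sum_{i\in S}A_i)$ is within $\sqrt{q^d/|\mathcal S|}$ of uniform.
\end{fact}

We also use Babai's polynomial-time $2^{n/2}$-approximation for the closest vector~\cite{Bab86}, and an exact shortest vector algorithm that takes time $2^{O(n)}\poly(\ell)$~\cite{MV13}.

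\subsection{LWE samples from dual vectors}

\begin{lemma}\label{lem:samples}
Let $\Lambda=B\Z^n$ and $r\lambda_1(\Lambda)\ge2q\sqrt n$. Let $t=Bz+e$, with $z\in\Z^n$ and $\|e\|\le2\sqrt n/r$. Draw $w\sim D_{\Lambda^*,r}$, set $a=B^\top w\bmod q$, and draw $b\in\Z_q$ with probability
\[
 \frac{1+\cs(b-\ip wt)}q .
\]
Then $(a,b)$ is within $2^{-n}$ of an LWE sample with secret $s=z\bmod q$ and bias
\[
 \alpha=\exp(-\pi r^2\|e\|^2/q^2)\ge\beta .
\]
\end{lemma}

\begin{proof}
The displayed probabilities are nonnegative and sum to one. The bound on $\alpha$ holds because $r^2\|e\|^2\le4n$ and $e^{4\pi}<2^{20}$.

The dual vectors that give a particular $a$ form a coset $w_a+q\Lambda^*$. By Poisson summation,
\[
 F_a(\xi):=\sum_{w\in w_a+q\Lambda^*}\rho_r(w)\,e^{-2\pi i\ip w\xi}
 =Z\sum_{y\in\Lambda/q}\rho_1\bigl(r(y+\xi)\bigr)\,e^{2\pi i\ip{w_a}y},
\]
where $Z=r^n/\det(q\Lambda^*)$. Let $L=(r/q)\Lambda$. As $\lambda_1(L)\ge2\sqrt n$, Fact~\ref{fact:ban} with zero shift gives $\sum_{y\in L}\rho_1(y)\le2$. For $\xi\in\{0,e/q\}$ and nonzero $y\in\Lambda/q$, we have
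\[
 r\|y+\xi\|\ge2\sqrt n-2\sqrt n/q>\sqrt n .
\]
Fact~\ref{fact:ban} therefore bounds the total contribution of the nonzero $y$:
\begin{equation}\label{eq:poisson}
 |F_a(0)/Z-1|\le4^{1-n},\qquad |F_a(e/q)/Z-\alpha|\le4^{1-n}.
\end{equation}

The number $\ip wt$ differs from $\ip as+\ip we$ by an integer multiple of $q$. Hence
\[
 \Pr[(a,b)]
 =\frac{F_a(0)+\real\bigl(\zeta^{\,b-\ip as}F_a(e/q)\bigr)}{q\sum_{a'}F_{a'}(0)}
 =\frac{1+\alpha\cs(b-\ip as)+O(4^{-n})}{q^{n+1}},
\]
by~\eqref{eq:poisson}. Summing the errors over all pairs $(a,b)$ gives distance $O(4^{-n})\le2^{-n}$.
\end{proof}

\subsection{From a distinguisher to a decoder}

The next lemma adapts the search-to-decision and lifting arguments of~\cite{Reg09}.

\begin{lemma}\label{lem:decoder}
Suppose $\cD$ solves $\LWE_q$ in time $T$ with advantage at least $1/T$, where $8T^2\le2^n$. Let $r\lambda_1(\Lambda)\ge2q\sqrt n$ and $p\ge1$. There is a classical algorithm that uses independent samples from $D_{\Lambda^*,r}$ and, for each fixed $t$ within $2\sqrt n/r$ of $\Lambda$, finds the closest lattice vector except with probability $2^{-p}$. Its running time is bounded by a fixed polynomial in $T$, $q$, $p$ and the input length.
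\end{lemma}

\begin{proof}
Write $t=Bz+e$ and $s=z\bmod q$, as in Lemma~\ref{lem:samples}.

\paragraph{Finding $s$.}
Fix $j\in[n]$, a guess $g\in\Z_q$, and a multiple $\mu\in[0,1]$ of $1/(8T^2)$. Consider the following trial. Generate $T$ samples by Lemma~\ref{lem:samples}, and draw one uniform $s'\in\Z_q^n$. Process each sample $(a,b)$ in three steps:
\begin{enumerate}
\item With probability $1-\mu$, replace $b$ by a uniform element of $\Z_q$.
\item Draw a fresh uniform $l\in\Z_q$. Add $l$ to $a_j$, and add $lg$ to $b$.
\item Add $\ip a{s'}$ to $b$, using the updated $a$.
\end{enumerate}
Then run $\cD$ on the processed samples. Let $P(j,g,\mu)$ be the probability that it accepts, and let $P_0$ be its acceptance probability on uniform samples.

Replacing the generated samples by exact LWE samples of bias $\alpha$ changes $P(j,g,\mu)$ by at most $T2^{-n}\le1/(8T)$. For exact samples, step~(i) changes the bias to $\mu\alpha$. After step~(ii), we have $b=\ip as+\nu+l(g-s_j)$, and $l$ is independent of $(a,\nu)$. If $g\ne s_j$, the samples are thus uniform, since $q$ is prime. So
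\[
 |P(j,g,\mu)-P_0|\le1/(8T)\qquad\text{for every }\mu .
\]
If $g=s_j$, the processed samples have bias $\mu\alpha$ and the uniform secret $s+s'$. Since $\beta\le\alpha\le1$, some allowed $\mu$ has $|\mu\alpha-\beta|\le1/(8T^2)$. For this $\mu$, the $T$ samples are within $1/(8T)$ of samples of bias $\beta$. Hence
\[
 |P(j,s_j,\mu)-P_0|\ge3/(4T).
\]

By Hoeffding's inequality, $O(T^2(p+\log(nqT)))$ independent trials for each of these probabilities estimate all of them within $1/(16T)$, except with probability $2^{-p}/n$. Then $s_j$ is the only $g$ for which some $\mu$ gives an estimated difference above $1/(2T)$.

\paragraph{Finding $z$.}
Represent $s$ by an integer vector. The point $(t-Bs)/q$ equals $B(z-s)/q+e/q$, so it is again a valid target, with an error $q$ times smaller. Repeat for $n$ rounds with fresh samples. Since $\|e\|\le\lambda_1(\Lambda)/q$, the last target is within $\lambda_1(\Lambda)/3^{n+1}$ of $\Lambda$. Babai's algorithm returns a lattice vector at distance less than $\lambda_1(\Lambda)/2$ from it, which must be the closest one. Undoing the rounds gives $Bz$. A union bound over the rounds bounds the failure probability by $2^{-p}$.
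\end{proof}

\subsection{Proof of Theorem~\ref{thm:lwe}}\label{sec:prooflwe}

Let $\delta\in(0,1/4]$ be a rational constant, to be fixed at the end. Suppose that $q^2>20/\delta$ and that $\LWE_q$ is not $\delta$-hard. Put $T=\lceil2^{\delta n}\rceil$. For large $n$, we have $8T^2\le2^n$ and $\max\{n,q,1/\beta\}\le T$, and a distinguisher as in Lemma~\ref{lem:decoder} exists. We solve $\SVP_{q^2}$. If $\ell>T$, the exact algorithm takes time $\poly(\ell)$, so assume $\ell\le T$.

\paragraph{The algorithm.}
Let $r_j=2^{j+1}\sqrt n/q$ for $0\le j\le3n$. The oracle queries in our uses of Fact~\ref{fact:regev}(ii) have at most $p_0=\poly(\ell)$ bits. Set $p=p_0+n+1$, and let $M$ bound the number of samples that the decoder of Lemma~\ref{lem:decoder} needs for this $p$. We stop every subroutine at its stated time bound.

First, use Fact~\ref{fact:regev}(i) to produce $M$ samples of width $r_{3n}$. Then do the following for $j=3n,\dots,1$. Fix the current $M$ samples and a random string of coins. This makes the decoder for width $r_j$ deterministic, so it can be run reversibly. Use it as the oracle in $M$ independent runs of Fact~\ref{fact:regev}(ii), with $d=\sqrt{2n}/r_j$. The outputs are the new samples, and their width is $\sqrt n/(\sqrt2d)=r_{j-1}$.

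Finally, perform $20T$ independent tests of the decoder for width $r_0$. In each test, draw $e\in\R^n$ from the density $\varphi=\sigma^{-n}\rho_\sigma$, where $\sigma=q/\sqrt n$. Let $t$ be the representative of $e+\Lambda$ in $B[0,1)^n$. The test passes if the decoder returns $t-e$ on input $t$. Report $\lambda_1(\Lambda)>q^2$ exactly when all tests pass.

\paragraph{The case $\lambda_1(\Lambda)>q^2$.}
Every $r_j$ satisfies $r_j\lambda_1(\Lambda)\ge2q\sqrt n$. Every value of $d$ satisfies $d\le2\sqrt n/r_j\le q<\lambda_1(\Lambda)/2$. By Fact~\ref{fact:ban}, $\lambda_n(\Lambda^*)\le n/q^2$, so $r_{3n}>2^{2n}\lambda_n(\Lambda^*)$. All the subroutines thus have valid parameters.

Suppose a stage receives exact independent samples. By a union bound over queries, its decoder answers every valid query correctly, except with probability $2^{-n}$. Its output is then within $2^{-n}+M2^{-c_1n}$ of exact independent samples. Processing cannot increase total variation distance, so the errors of the stages add. The final samples are within
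\begin{equation}\label{eq:total}
 (3n+1)\bigl(2^{-n}+M2^{-c_1n}\bigr)
\end{equation}
of exact ones.

With exact samples, the final decoding radius is $2\sqrt n/r_0=q$. Since $\E\exp(\pi\|e\|^2/(2\sigma^2))=2^{n/2}$, Markov's inequality gives $\Pr[\|e\|>q]\le2^{n/2}\exp(-\pi n/2)\le2^{-n}$. So some test fails with probability at most $40T2^{-n}$ plus~\eqref{eq:total}.

\paragraph{The case $\lambda_1(\Lambda)\le1$.}
Condition on the final samples, whatever they are. Take $v\in\Lambda$ with $0<\|v\|\le1$, and let $F(e)$ be the probability that a test fails on error $e$. The errors $e$ and $e+v$ give the same target but require different answers. So $F(e)+F(e+v)\ge1$, and
\begin{align*}
 2\,\E F(e)&\ge\int\min\{\varphi(e),\varphi(e+v)\}\,de
 \ge\frac12\Bigl(\int\sqrt{\varphi(e)\varphi(e+v)}\,de\Bigr)^2\\
 &=\frac12\exp\Bigl(-\frac{\pi\|v\|^2}{2\sigma^2}\Bigr)
 \ge\frac12\exp\Bigl(-\frac{\pi n}{2q^2}\Bigr)\ge\frac\beta2 .
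\end{align*}
The second inequality is Cauchy--Schwarz, using that the maximum of the two densities has integral at most $2$. Each test thus fails with probability at least $1/(4T)$, and all tests pass with probability at most $\exp(-5)$.

\paragraph{Choosing $\delta$.}
Both $M$ and the total running time are bounded by a fixed polynomial in $T,q,n,\ell$. For large $n$ they are therefore at most $T^K$, where $K$ is an absolute constant. Choose $\delta$ with $K\delta<\min\{c_0,c_1\}$. This choice does not depend on $q$. Now~\eqref{eq:total} tends to zero, and the algorithm solves $\SVP_{q^2}$ with bounded error in time $2^{c_0n}\poly(\ell)$. This contradicts Assumption~\ref{ass:main}.\qed

\medskip
From now on, $\delta$ is the constant of Theorem~\ref{thm:lwe}.

\subsection{From learning to distinguishing}

\begin{lemma}\label{lem:test}
Given a time-$T$ learner and $\tau\in(0,1]$, there is a test that takes time $O(T/\tau^2)$ and has the following properties.
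\begin{enumerate}
\item If the learner returns $h$ with $\E[yh(x)]\ge\tau$ with probability at least $4/5$, then the test accepts with probability at least $3/4$.
\item If $y$ is uniform and independent of $x$, then the test accepts with probability at most $1/25$.
\end{enumerate}
\end{lemma}

\begin{proof}
Run the learner, and average $yh(x)$ over $\lceil100/\tau^2\rceil$ fresh examples. Accept if the average is at least $\tau/2$. By Chebyshev's inequality, the average differs from its mean by at least $\tau/2$ with probability at most $1/25$. In case~(ii), that mean is zero for every $h$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:agnostic}}

Fix a prime $q$ with $20(C+2)/q^2\le\delta/4$. Then $\LWE_q$ is $\delta$-hard.

\paragraph{The examples.}
Let $k$ and $N$ satisfy
\begin{equation}\label{eq:fit}
 N\ge k\,q^{\lceil n/k\rceil}.
\end{equation}
Divide $[n]$ into $k$ blocks of size at most $\lceil n/k\rceil$, and write $a^{(j)}$ for the restriction of $a$ to block $j$. We turn a sample $(a,b)$ into an example $(x,y)$ in time $N\poly(n)$. For each $j$ and each vector $v$ over $\Z_q$ indexed by block $j$, put
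\[
 x_{j,v}=\begin{cases}1,&\ip{a^{(j)}}v=0,\\-1,&\text{otherwise.}\end{cases}
\]
Set the unused coordinates of $x$ to $1$. Let $y$ be a sign of mean $\cs(b)$.

For uniform $(a,b)$, the label is uniform and independent of $x$. For an LWE sample with secret $s\ne0$, equation~\eqref{eq:mean} gives $\E[y\mid a]=(\beta/2)\cs(\ip as)$. In particular, $\E y=0$. Let $f$ be the conjunction of the $k$ coordinates $x_{j,s^{(j)}}$. The event $f(x)=1$ has probability at least $q^{-k}$, and it implies $\ip as=0$. Therefore
\[
 \E[yf(x)]=2\Pr[f(x)=1]\cdot\frac\beta2-\E y\ge\beta q^{-k}.
\]

\paragraph{The distinguisher.}
Put $\varepsilon=\beta q^{-k}/4$. Since $\E[yh(x)]=1-2\err(h)$, a successful agnostic learner returns $h$ with $\E[yh(x)]\ge2\varepsilon$. The secret is zero with probability $q^{-n}$. So Lemma~\ref{lem:test} gives advantage at least $1/2$ for $\LWE_q$. If the learner takes time $W\varepsilon^{-C}$, the distinguisher takes time
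\begin{equation}\label{eq:cost}
 W\varepsilon^{-(C+2)}N\poly(n)\le W\,N\,q^{(C+2)k}\,2^{\delta n/4}\poly(n).
\end{equation}

\paragraph{Part (i).}
Let $c=\delta/(4\log q)$, fix $k\ge1/c$, and take equality in~\eqref{eq:fit}. Then $N\le N^{ck}=O(2^{\delta n/4})$. For $W=O(N^{ck})$, the bound~\eqref{eq:cost} is $2^{3\delta n/4}\poly(n)$. This contradicts $\delta$-hardness.

\paragraph{Part (ii).}
Given $n$, search for the least $N$ with $N^{k(N)}\ge q^{4n}$, and put $k=k(N)$. The search takes time $\poly(N,n)$, and $N\to\infty$ as $n\to\infty$. Condition~\eqref{eq:fit} holds for large $n$, because $kq^{\lceil n/k\rceil}\le\sqrt N\cdot qN^{1/4}\le N$. By minimality,
\[
 k\log N\le4\,k(N-1)\log(N-1)<16\,n\log q .
\]
Both $k$ and $\log N$ tend to infinity, so both are $o(n)$. Also $W=N^{o(k)}=2^{o(n)}$. The search and~\eqref{eq:cost} together take time $2^{\delta n/4+o(n)}$, again a contradiction.\qed

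\subsection{Proof of Theorem~\ref{thm:parity}}

Fix a large constant $k$ and a prime $q\in[k^2,2k^2]$, so that $\LWE_q$ is $\delta$-hard. Let
\begin{equation}\label{eq:N}
 d=n+k,\qquad N=k\,q^{\lceil2d/k\rceil},\qquad\theta_0=(\beta/4)^k .
\end{equation}

We generate examples in one of two modes. In both, we first draw independent uniform $A_1,\dots,A_N\in\Z_q^d$.
\begin{itemize}
\item In the \emph{planted} mode, $S$ is a uniform $k$-subset of $[N]$ and $u=\sum_{i\in S}A_i$.
\item In the \emph{null} mode, $S=\emptyset$ and $u\in\Z_q^d$ is uniform and independent.
\end{itemize}
These choices are shared by all examples. A \emph{full example} is made by drawing a fresh uniform $v\in\Z_q^d$, and then independent signs with
\[
 \E[x_i\mid v]=\frac\beta2\cs(\ip{A_i}v),\qquad \E[y\mid v]=\cs(\ip uv).
\]
An \emph{erased example} is a full example in which every $x_i$ with $i\notin S$ is replaced by a fresh uniform sign.

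\begin{lemma}[Statistical comparisons]\label{lem:stat}
For every number of examples, each of the following pairs of distributions is within distance $q^{-n/2}$.
\begin{enumerate}
\item Planted full examples and null full examples.
\item Planted erased examples and examples from $\cP_{S,\theta_0}$, for a uniform $k$-subset $S$.
\item Null erased examples and uniform examples.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) In both modes, full examples are generated from $(A_1,\dots,A_N,u)$ by the same procedure. Since $\binom Nk\ge(N/k)^k\ge q^{2d}$, the claim follows from Fact~\ref{fact:lhl}.

(ii) The vectors $A_i$, $i\in S$, are linearly independent except with probability at most $q^{k-d}=q^{-n}$. Fix any choice for which they are. Then the values $z_i=\ip{A_i}v$, $i\in S$, are independent and uniform, and $\ip uv$ is their sum. Since $\E\cs(z_i)=0$, we have $\E\chi_R(x)=0$ for every nonempty $R\subseteq S$. For every $R\subseteq S$,
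\[
 \E[y\chi_R(x)]
 =\Bigl(\frac\beta2\Bigr)^{|R|}\real\Bigl(\prod_{i\in R}\E[\zeta^{z_i}\cs(z_i)]\prod_{i\in S\setminus R}\E\,\zeta^{z_i}\Bigr).
\]
Here $\E[\zeta^{z_i}\cs(z_i)]=1/2$ and $\E\zeta^{z_i}=0$. The expression thus equals $\theta_0$ for $R=S$, and vanishes otherwise. So $(x_S,y)$ has exactly the same Fourier coefficients as under $\cP_{S,\theta_0}$. The other coordinates are uniform and independent, and different examples are independent.

(iii) Except with probability $q^{-d}$, we have $u\ne0$. In that case $\E y=0$, and $x$ is uniform and independent of $y$.
\end{proof}

\begin{lemma}[Computational comparison]\label{lem:hybrid}
Fix a mode and a time-$T$ algorithm $\cD$, where $T$ is an integer. Let $P_{\rm full}$ and $P_{\rm erased}$ be its acceptance probabilities on $T$ full and $T$ erased examples. There is an algorithm that takes time $TN\poly(n)$, and whose acceptance probability on LWE samples, minus that on uniform samples, equals $(P_{\rm full}-P_{\rm erased})/T$.
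\end{lemma}

\begin{proof}
Draw $S$, the vectors $A_i$ for $i\in S$, and $u$, as the mode prescribes. These vectors span a space of dimension at most $k$. We can therefore compute an invertible $d\times d$ matrix $Q$ whose last $n$ columns have inner product zero with all of them. For $v=Q(v',v'')$ with $v'\in\Z_q^k$ and $v''\in\Z_q^n$, the values $\ip uv$ and $\ip{A_i}v$, $i\in S$, depend only on $v'$.

For each $i\notin S$, take one input sample $(a_i,b_i)$, draw a uniform $a_i'\in\Z_q^k$, and set $A_i=Q^{-\top}(a_i',a_i)$. These vectors are uniform and independent, as required, and
\[
 \ip{A_i}v=\ip{a_i'}{v'}+\ip{a_i}{v''}.
\]

Choose $j\in[T]$ uniformly. Generate the examples before position $j$ as full examples, and those after it as erased examples. This is possible because $S$, $u$ and all the $A_i$ are known. For example $j$, draw a uniform $v'$, and use it to generate $x_S$ and $y$. For $i\notin S$, let $x_i$ be a sign of mean $\cs(b_i+\ip{a_i'}{v'})$. Run $\cD$ on the $T$ examples.

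If the input consists of LWE samples, call their secret $v''$. Then $v=Q(v',v'')$ is uniform. Average over the independent errors of the samples. By~\eqref{eq:mean}, example $j$ is a full example. If the input is uniform, example $j$ is an erased example. The differences of acceptance probabilities telescope over $j$.
\end{proof}

\paragraph{Part (i).}
Let $c=\delta/20$, and suppose that a distinguisher as in the statement exists. We run it on the values of $N$ in~\eqref{eq:N}, and round $T$ up to an integer. Since $\log q\le3\log k$,
\[
 \log N=\frac{2n\log q}k+O(1),\qquad T=O(2^{6cn})=O(2^{0.3\delta n}).
\]
Moreover, $\log(1/\theta_0)\le20n/k^3+O(1)$, while $\log(1/\theta)\ge2n(\log q)/k^2$. So $\theta_0\ge\theta$ for large $k$ and $n$. Multiplying each label by an independent sign of mean $\theta/\theta_0$ maps $\cP_{S,\theta_0}$ to $\cP_{S,\theta}$, and preserves uniform examples. We include this step in the distinguisher, which only affects the $\poly(n)$ factor in Lemma~\ref{lem:hybrid}.

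Let $\Delta_{\rm planted}$ and $\Delta_{\rm null}$ be its values of $P_{\rm full}-P_{\rm erased}$ in the two modes. By Lemma~\ref{lem:stat},
\[
 |\Delta_{\rm null}-\Delta_{\rm planted}|\ge\frac1T-3q^{-n/2}\ge\frac1{2T}.
\]
Choose a mode at random and run the algorithm of Lemma~\ref{lem:hybrid}, negating its answer in the planted mode. This solves $\LWE_q$ with advantage
\[
 \frac{|\Delta_{\rm null}-\Delta_{\rm planted}|}{2T}\ge\frac1{4T^2}\ge2^{-\delta n}.
\]
If $k$ is so large that $6(\log k)/k\le\delta/2$, the running time is $TN\poly(n)\le2^{\delta n}$. This contradicts $\delta$-hardness.

\paragraph{Part (ii).}
A successful learner returns $h$ with $\E[yh(x)]=\theta\,\E[\chi_S(x)h(x)]\ge\theta/2$. Lemma~\ref{lem:test} gives a distinguisher with advantage above $1/2$ and time $O(\sqrt T/\theta^2)$. This is at most $T$ for large $k$ and $N$, contradicting part~(i).

Finally, let $k(N)=\omega(1)$. For every constant $k$ and all large $N$, the $k(N)$-juntas include the $k$-sparse parities. An efficient noise-tolerant learner would learn these with bias $\theta\ge1/N$ in time $N^{O(1)}$, with an exponent independent of $k$. For large $k$, this contradicts part~(ii).\qed

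\section{Additional corollaries and proofs}\label{app:more}

\subsection{Polynomial thresholds and tree ensembles}

\begin{proof}[Proof of Corollary~\ref{cor:ptf}]
We contradict Theorem~\ref{thm:parity}(i). Let $R\in\{N,N+1\}$ be odd, and let $k\ge4$. To make one example on $RN$ variables, draw $2R-1$ input examples. Let $y$ be their majority label. Concatenate the first $R$ points $x^1,\dots,x^R$ that carry this label, and label the result by $y$.

If the input is uniform, then $y$ is uniform and independent of the concatenation. If the input comes from $\cP_{S,\theta}$, then, given all the labels, the signs $y\chi_S(x^i)$ are independent and have mean $\theta$. The function
\[
 f(x^1,\dots,x^R)=\sign\sum_{i=1}^R\chi_S(x^i)
\]
belongs to $\mathcal M_k$. By Hoeffding's inequality, it differs from $y$ with probability at most $\exp(-R\theta^2/2)\le\exp(-\sqrt N/2)$.

Suppose a learner for $\mathcal M_k$ takes time $W=(RN)^{c'k/\log k}$. This is polynomial in $N$, so its examples are within distance $o(1)$ of examples labeled by $f$. With probability at least $4/5$, it therefore returns $h$ with $\E[yh]\ge1/2$. Lemma~\ref{lem:test} gives a distinguisher with advantage above $1/2$ and time $O(N^3W)$. We have $RN\le N^3$. For $c'=c/4$ and large $k$, this time is at most $N^{ck/\log k}$, a contradiction.

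For $k(N)=\omega(1)$, both classes in the statement contain $\mathcal M_k$ for every constant $k$ and all large $N$. The last claim follows.
\end{proof}

\subsection{Bayesian networks}

Here a learner receives samples from a distribution, and returns an algorithm that evaluates the probability mass function of an approximating distribution.

\begin{corollary}\label{cor:bayes}
Under Assumption~\ref{ass:main}, for every sufficiently large constant $k$, learning Bayesian networks of in-degree $k$ on $N+1$ binary variables to total variation distance $1/N$ requires time $N^{\Omega(k/\log k)}$.
\end{corollary}

\begin{proof}
The distribution $\cP_{S,\theta}$ is such a network: the parents of $y$ are the variables in $S$. Given an estimate $\widehat P$, let $h(x)$ be a label $y$ that maximizes $\widehat P(x,y)$. The true masses of $(x,\chi_S(x))$ and $(x,-\chi_S(x))$ differ by $\theta2^{-N}$. So each $x$ with $h(x)\ne\chi_S(x)$ contributes at least $\theta2^{-N}$ to the $L_1$ error of $\widehat P$. Thus $\Pr_x[h(x)\ne\chi_S(x)]\le2/(N\theta)\le1/10$ for large $N$, and Theorem~\ref{thm:parity}(ii) applies.
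\end{proof}

\subsection{Public-key encryption}

\begin{proof}[Proof of Corollary~\ref{cor:pke}]
We use Regev's scheme~\cite{Reg09}, with sums of constantly many samples and with repetition. Fix a large constant $k$ and a prime $q\in[k^2,2k^2]$. Put $N=q^{\lceil2(n+1)/k\rceil}$ and $\lambda=N^2$. Since $2(\log q)/k>40k/q^2$,
\begin{equation}\label{eq:enough}
 N(\beta/2)^{2k}=2^{\Omega(n)}.
\end{equation}

\paragraph{The scheme.}
The secret key is a uniform $s\in\Z_q^n$. The public key consists of $k$ lists, each of $N$ LWE samples with secret $s$ and bias $\beta$. To encrypt $m\in\{0,1\}$, repeat the following $N$ times. Choose one uniform entry from each list, let $(a,b)$ be their sum, and output $(a,b+m\lfloor q/2\rfloor)$. To decrypt, average $\cs(b'-\ip as)$ over the received pairs $(a,b')$, and return $0$ exactly when the average is positive. Each algorithm takes time $N\poly(n)\le\lambda$.

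\paragraph{Correctness.}
Let $\mu_j$ be the average of $\zeta^\nu$ over the errors $\nu$ in list $j$. By~\eqref{eq:mean}, \eqref{eq:enough} and Hoeffding's inequality, all $j$ satisfy $|\mu_j-\beta/2|\le\beta/n$, except with probability $2^{-n-1}$. For such a key, $\prod_j\mu_j=(1+o(1))(\beta/2)^k$. The terms in the decryption average are independent, and each has mean
\[
 \real\Bigl(\zeta^{\,m\lfloor q/2\rfloor}\prod_j\mu_j\Bigr).
\]
Since $\real\zeta^{\lfloor q/2\rfloor}\le-1/2$, this mean has sign $(-1)^m$ and magnitude at least $(\beta/2)^k/3$. By~\eqref{eq:enough} and Hoeffding's inequality again, the average has the wrong sign with probability at most $2^{-n-1}$.

\paragraph{Security.}
Suppose the public key is replaced by uniform samples. Each sum is chosen from $N^k\ge q^{2(n+1)}$ subsets, and the sums are independent given the key. By Fact~\ref{fact:lhl}, the key and the ciphertext are then jointly within $Nq^{-n/2}$ of uniform, for either bit.

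Given an attacker, use the input samples as the public key, encrypt a random bit, and accept if the attacker outputs that bit. If the attacker has time $\lambda^C$ and advantage $\lambda^{-C}$, this solves $\LWE_q$ in time $O(\lambda^C)$ with advantage at least $\lambda^{-C}/2-Nq^{-n/2}$. For large enough $k$, we have $\lambda^C\le2^{\delta n/2}$ for all large $n$. This contradicts Theorem~\ref{thm:lwe}.
\end{proof}

\end{document}
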